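# Least Squares and Gel'fand n-Widths, One Hyperplane at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function in a convex, compact, centrosymmetric class is observed in white Gaussian noise. Donoho (1990) bounded the worst-case risk of least squares in terms of the Gel'fand n-widths of the class, using Carl's theorem, Dudley's entropy integral and Borell's inequality. We give a short proof that uses none of the three. The key is that cutting a centrosymmetric convex set by a hyperplane through the origin raises its mean squared distance from a standard Gaussian vector by at most 1. This is the Gaussian Poincaré inequality, applied to one odd function. The risk bound follows by summing a geometric series.

**Key Words and Phrases.** Least Squares. White Noise Model. Gel'fand n-widths. Hyperplane Sections. Poincaré Inequality.

## 1 Introduction

Let an unknown function $f$ be observed through

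$$Y(dt)=f(t)\,dt+\sigma W(dt),\qquad t\in[0,1], \tag{1}$$

where $W$ is a Wiener process and $\sigma>0$. The function belongs to a known class $\mathcal F\subset L_2[0,1]$, which throughout is convex, compact and centrosymmetric ($\mathcal F=-\mathcal F$). Write $\hat f$ for the least-squares estimate over $\mathcal F$, and $R^*_{LS}(\sigma)=\sup_{f\in\mathcal F}E\|\hat f-f\|^2$ for its worst-case risk. The *Gel'fand n-widths* of $\mathcal F$ are

$$d^n=\inf_{L_1,\dots,L_n\ \text{linear}}\ \sup\{\|h\|:\ h\in\mathcal F,\ L_1h=\dots=L_nh=0\}.$$

We reprove the main result of Donoho (1990).

**Theorem 1** *Suppose $d^n\le C_0n^{-\alpha}$ for all $n\ge1$, where $\alpha, C_0>0$. Whenever the least-squares estimate is defined, there is a constant $C_1$ with*

$$R^*_{LS}(\sigma)\le C_1(\sigma^2)^{\frac{2\alpha}{2\alpha+1}}\qquad\text{for all }\sigma>0. \tag{2}$$

*If $\alpha>1/2$, the estimate is always defined, and with $\gamma=4\alpha/(2\alpha+1)$,*

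$$R^*_{LS}(\sigma)\le 8\sigma^2+\frac{8\,C_0^{2-\gamma}}{1-2^{1-\gamma}}\,\sigma^\gamma. \tag{3}$$

"Defined" has the same meaning as in Donoho's paper; it is recalled in section 2. His statement does not restrict $\alpha$, although the entropy integral in his proof converges only for $\alpha>1/2$. For $\alpha\le1/2$ the estimate can fail to exist, so the proviso is needed.

The original proof passes from widths to covering numbers, from these to a modulus of continuity, and from there to tail probabilities and the risk. We instead work with a single function $G(\sigma)$, and show that

$$R^*_{LS}(\sigma)\le4G(\sigma),\qquad G(\sigma)\le n\sigma^2+(d^n)^2+2G(\sigma/2).$$

Section 2 gives the first inequality, and sections 3 and 4 establish and solve the recursion. Section 5 treats existence of the estimate and the range $\alpha\le 1/2$. Section 6 discusses earlier work.

## 2 Least Squares and Penalized Suprema

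Let $Z(g)=\int g\,dW$ be the isonormal process. The least-squares criterion is

$$Q(g)=\|g\|^2-2\int g\,dY=\|g-f\|^2-2\sigma Z(g)-\|f\|^2 .$$

The estimate is *defined* when $Z$ has a version with continuous paths on $\mathcal F$. We then use that version, and let $\hat f$ minimize $Q$ on the compact set $\mathcal F$. Almost surely,

$$Z(g)-Z(g')=2Z\big(\tfrac12(g-g')\big)\qquad\text{for all }g,g'\in\mathcal F,$$

since this holds on a countable dense set and both sides are continuous. In particular $Z$ is odd and affine on $\mathcal F$, so $Q$ is strictly convex and $\hat f$ is unique.

For a set $K\subset L_2$ containing $0$, define the *penalized supremum*

$$G(\sigma;K)=E\sup_{h\in K}\{2\sigma Z(h)-\|h\|^2\},$$

and put $G(\sigma)=G(\sigma;\mathcal F)$. Here $E\sup$ means the supremum of $E\max$ over finite subsets. When the paths are continuous, this is the ordinary expectation, by monotone convergence.

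Put $h=(\hat f-f)/2$, which lies in $\mathcal F$. The inequality $Q(\hat f)\le Q(f)$ reads $\|h\|^2\le\sigma Z(h)$, or equivalently $\|h\|^2\le2\sigma Z(h)-\|h\|^2$. Therefore

$$R^*_{LS}(\sigma)\le4G(\sigma). \tag{4}$$

## 3 Penalized Suprema and Hyperplane Sections

We need one classical fact about the normal distribution.

**Poincaré's Inequality** (Boucheron, Lugosi and Massart, 2013, section 3.7)
*If $z$ is a standard Gaussian vector in $\mathbb R^N$ and $u:\mathbb R^N\to\mathbb R$ is 1-Lipschitz, then $\operatorname{Var}u(\sigma z)\le\sigma^2$.*

Its proof is one line. By scaling take $\sigma=1$. If $c_k$ are the coefficients of $u$ in the orthonormal Hermite basis, then $\operatorname{Var}u(z)=\sum_{k\ne0}c_k^2\le\sum_k|k|c_k^2=E\|\nabla u(z)\|^2\le1$.

Now let $K$ be a compact convex set containing $0$ in an $N$-dimensional subspace of $L_2$. Identify that subspace with $\mathbb R^N$, so that $Z(h)=\langle z,h\rangle$ on it. Let $p(y)$ be the point of $K$ nearest to $y$. Recall that $p$ is continuous and that $\langle y-p(y),\,p(y)-h\rangle\ge0$ for $h\in K$. We have

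$$G(\sigma;K)=E\,\Phi_K(\sigma z),\qquad \Phi_K(y)=\max_{h\in K}\{2\langle y,h\rangle-\|h\|^2\}=\|y\|^2-\|y-p(y)\|^2. \tag{5}$$

Also $\nabla\Phi_K=2p$, because $2\langle v,p(y)\rangle\le\Phi_K(y+v)-\Phi_K(y)\le2\langle v,p(y+v)\rangle$.

**Lemma 1** *Let $K$ be finite-dimensional, convex, compact and centrosymmetric. Let $L$ be a linear functional and $K'=\{h\in K:Lh=0\}$. Then*

$$G(\sigma;K)\le G(\sigma;K')+\sigma^2 .$$

**Proof.** Let $p=p(y)$ and $q=q(y)$ be the points of $K$ and $K'$ nearest to $y$, and put $D=\Phi_K-\Phi_{K'}$. Then $\nabla D=2(p-q)$, and

$$D(y)=\|y-q\|^2-\|y-p\|^2=\|p-q\|^2+2\langle y-p,\,p-q\rangle\ \ge\ \|p-q\|^2 .$$

Take the square root of $D$, with a sign recording the side of the hyperplane on which $p$ falls:

$$u(y)=\operatorname{sgn}\big(Lp(y)\big)\sqrt{D(y)} .$$

If $Lp(y)=0$, then $p=q$ and $D(y)=0$. So $u^2=D$ everywhere, which makes $u$ continuous at its zeros. Off its zeros the sign is locally constant, so $u$ is differentiable there, with

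$$\|\nabla u\|=\|p-q\|/\sqrt D\le1 .$$

Hence $u$ is 1-Lipschitz. (Apply the mean value theorem along a segment. If the segment contains zeros of $u$, apply it to the parts before the first zero and after the last.)

By centrosymmetry $p$ is odd and $D$ is even. So $u$ is odd, $Eu(\sigma z)=0$, and

$$G(\sigma;K)-G(\sigma;K')=E\,u(\sigma z)^2=\operatorname{Var}u(\sigma z)\le\sigma^2.\qquad\square$$

## 4 Hyperplane Sections and Gel'fand n-widths

Define $\rho(\sigma)=\inf_{n\ge1}\{n\sigma^2+(d^n)^2\}$.

**Proposition 1** *For every $\sigma>0$,*

$$G(\sigma)\le\sum_{j\ge0}2^j\rho(2^{-j}\sigma).$$

**Proof.** The symmetric convex hull of a finite subset of $\mathcal F$ lies in $\mathcal F$. So it suffices to bound $G(\sigma;K)$ for convex, compact, centrosymmetric $K\subset\mathcal F$ of finite dimension $N$.

Given linear functionals $L_1,\dots,L_n$, let $K_n=\{h\in K:L_1h=\dots=L_nh=0\}$. Apply Lemma 1 $n$ times, and then the identity

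$$2\sigma Z(h)-\|h\|^2=\|h\|^2+2\{\sigma Z(h)-\|h\|^2\}.$$

This gives

$$G(\sigma;K)\le n\sigma^2+G(\sigma;K_n)\le n\sigma^2+\sup_{h\in K_n}\|h\|^2+2G(\sigma/2;K).$$

Taking the infimum over the $L_i$ and over $n$,

$$G(\sigma;K)\le\rho(\sigma)+2G(\sigma/2;K). \tag{6}$$

Iterate (6). By (5), the remainder after $J$ steps is $2^JG(2^{-J}\sigma;K)\le2^{-J}N\sigma^2$, which tends to zero. $\square$

**Proof of the bounds in Theorem 1 for $\alpha>1/2$.** The choice $n=\lceil(C_0/\sigma)^{2-\gamma}\rceil$ gives

$$\rho(\sigma)\le\sigma^2+2C_0^{2-\gamma}\sigma^\gamma ,$$

because $2\alpha(2-\gamma)=\gamma$. As $\gamma>1$, Proposition 1 yields

$$G(\sigma)\le2\sigma^2+\frac{2\,C_0^{2-\gamma}}{1-2^{1-\gamma}}\,\sigma^\gamma. \tag{7}$$

Together with (4), this is (3). It implies (2) for $\sigma\le1$, where $\sigma^2\le\sigma^\gamma$. For $\sigma>1$, use $R^*_{LS}(\sigma)\le\operatorname{Diam}(\mathcal F)^2$. $\square$

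## 5 Existence of the Estimate

The function $G$ also decides whether the estimate is defined. Fix an orthonormal basis $(\phi_i)$ of $L_2$, and put $\theta_i(g)=\langle g,\phi_i\rangle$, $z_i=Z(\phi_i)$ and $Z_m(g)=\sum_{i\le m}z_i\theta_i(g)$.

**Lemma 2** *(a) If $G(\sigma)=o(\sigma)$ as $\sigma\to0$, then almost surely $Z_m$ converges uniformly on $\mathcal F$, and the limit is a continuous version of $Z$.*

*(b) If $Z$ has continuous paths on $\mathcal F$, then $E\sup_{\mathcal F}Z<\infty$ and $G(\sigma)=o(\sigma)$.*

**Proof.** (a) For $k>m$ put $X=Z_k-Z_m$. Since $X(h)=E[Z(h)\mid z_{m+1},\dots,z_k]$, Jensen's inequality gives

$$E\sup_{h\in\mathcal F}\{2\sigma X(h)-\|h\|^2\}\le G(\sigma).$$

By compactness there is a finite $S\subset\mathcal F$, depending on $\sigma$, such that each $g\in\mathcal F$ equals $s+2h$ with $s\in S$ and $\|h\|\le\sigma$. Here $h=(g-s)/2\in\mathcal F$. As $X$ is linear and $\mathcal F=-\mathcal F$,

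$$E\sup_{\mathcal F}|X|=E\sup_{\mathcal F}X\le\sum_{s\in S}\Big(\sum_{i>m}\theta_i(s)^2\Big)^{1/2}+\frac{G(\sigma)+\sigma^2}{\sigma}.$$

Letting $m\to\infty$ and then $\sigma\to0$ shows that $\varepsilon_m=\sup_{k>m}E\sup_{\mathcal F}|Z_k-Z_m|$ tends to zero. The variables $\sup_{\mathcal F}|Z_k-Z_m|$ form a submartingale in $k$, so Doob's inequality gives

$$\Pr\Big\{\sup_{k>m}\sup_{\mathcal F}|Z_k-Z_m|>\lambda\Big\}\le\varepsilon_m/\lambda\qquad(\lambda>0).$$

Thus $(Z_m)$ is almost surely uniformly Cauchy. Its limit is continuous, and equals $Z(g)$ almost surely for each $g$.

(b) Let $M=\sup_{\mathcal F}Z$, which is finite, and let $b=\sup_{\mathcal F}\|g\|$. Let $M_m$ be the maximum of $Z$ over the first $m$ points of a dense sequence in $\mathcal F$. It is a $b$-Lipschitz function of a standard Gaussian vector, so the inequalities of Poincaré and Chebyshev give

$$\Pr\{M\ge EM_m-2b\}\ge3/4\qquad\text{for all }m.$$

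Hence the $EM_m$ are bounded, and $EM<\infty$ by monotone convergence.

Finally, $\sup_{\mathcal F}\{2Z(h)-\|h\|^2/\sigma\}$ lies in $[0,2M]$. It tends to zero with $\sigma$, because $Z$ is bounded and continuous and $Z(0)=0$. By dominated convergence, $G(\sigma)/\sigma\to0$. $\square$

**Completion of the proof of Theorem 1.** If $\alpha>1/2$, then (7), whose proof assumed no continuity, gives $G(\sigma)=o(\sigma)$. So the estimate is defined, by Lemma 2(a).

If $\alpha\le1/2$ and the estimate is defined, then $\gamma\le1$, and (4) gives

$$R^*_{LS}(\sigma)\le8\sigma\,E\sup_{\mathcal F}Z\le 8\sigma^\gamma\,E\sup_{\mathcal F}Z\qquad(\sigma\le1).$$

The expectation is finite by Lemma 2(b). For $\sigma>1$, use the diameter as before. $\square$

Donoho introduces $Q(g)$ as the limit of $\sum_{i\le m}\{(y_i-\theta_i(g))^2-y_i^2\}$, where $y_i=\int\phi_i\,dY$. By Lemma 2, whenever $Z$ is continuous on $\mathcal F$, this limit almost surely exists uniformly on $\mathcal F$ and equals our $Q$. The two estimates are therefore the same.

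To see that existence can fail when $0<\alpha\le1/2$, take the ellipsoid $\mathcal F=\{g:\sum_i i^{2\alpha}\theta_i(g)^2\le1\}$, for which $d^n\le n^{-\alpha}$. The maximum of $Z$ over $\mathcal F\cap\operatorname{span}(\phi_1,\dots,\phi_m)$ is $(\sum_{i\le m}i^{-2\alpha}z_i^2)^{1/2}$. This tends to infinity almost surely, so $Q$ is unbounded below.

## 6 Discussion

### 6.1 Other proofs

The last stage of Donoho's argument can now be shortened by quoting a general risk bound in terms of localized Gaussian widths, such as those of Chatterjee (2014) or Bellec (2018). That gives the shortest earlier route we know. It still needs the theorem of Carl (1981) to get covering numbers, the chaining bound of Dudley (1973) to get localized widths, and Gaussian concentration inside the quoted result.

Pathak and Zhivotovskiy (2026) and Khribch and Chérief-Abdellatif (2026) bound Gaussian suprema without chaining, by integrating a statistical risk over noise levels. To use these bounds here one must first control that risk by the Gel'fand widths, and the only earlier way we know to do so passes through covering numbers again.

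Lemma 1 lets the functionals $L_i$ act on the Gaussian supremum directly, at a cost of $\sigma^2$ each. As a result, the proof estimates no covering number and uses no exponential tail bound.

### 6.2 Sources of the ideas

Bounding the error through $Q(\hat f)\le Q(f)$ is the starting point of Donoho (1990), who credits van de Geer; compare van de Geer (1987). Rewriting it as the penalized supremum (4) is the "offset" device of Liang, Rakhlin and Sridharan (2015). The facts about nearest points in section 3 are classical (Moreau, 1965).

The work closest to ours is that of Pathak and Zhivotovskiy (2026). Their Theorem 2.2 follows $G(\sigma)/2\sigma$ as $\sigma$ varies, and the halving step in (6) is a discrete counterpart of their identity.

That one small section constrains a whole symmetric body is a familiar theme in convex geometry. Vershynin (2006) obtains results of this kind from Gromov's waist inequality for odd maps, and Litvak, Pajor and Tomczak-Jaegermann (2006) obtain them by covering arguments. What we add is Lemma 1, with its signed square root; we know of no earlier statement of it.

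### 6.3 Sharpness of the section inequality

The term $\sigma^2$ in Lemma 1 cannot be reduced: take $K=[-a,a]$ and $K'=\{0\}$, and let $a\to\infty$.

Centrosymmetry cannot be dropped either. The cone $K=\{(t,x)\in\mathbb R\times\mathbb R^N:\|x\|\le t\le1\}$ meets the hyperplane $t=0$ only at the origin. Yet $G(\sigma;K)\ge2\sigma E\|z\|-2$, with $z$ standard Gaussian in $\mathbb R^N$, and this is unbounded in $N$.
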